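\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\std}{\mathrm{std}_X}
\newcommand{\Rmon}{R_{\mathrm{mon}}}
\newcommand{\Raff}{R_{\mathrm{aff}}}

\title{On the depth of invertible residual networks for linear inverse problems:\\ two blocks are necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invertible residual networks (iResNets) provide learned reconstruction schemes with guaranteed stability. Their analysis has concentrated on a single residual block, where training the inverse appears to be much more powerful than fitting the forward operator. We ask how many blocks are needed for order-optimal reconstruction and show that the answer is two. For every prior with finite second moment and every normalized positive semidefinite operator, a two-block iResNet that is only trained to approximate the operator comes within a factor $4\sqrt2$ of the smallest worst-case error of any reconstruction method. This holds in every dimension and for all noise levels up to the standard deviation of the signal, and the regularization parameter is read off from the training loss. A single block has no such property, however it is trained. It turns an optimal rate $\delta^\beta$ into $\delta^{\beta/(2-\beta)}$, and this exponent is sharp. For deblurring an edge, the best rates of affine maps, one block and two blocks are $\delta^{1/5}$, $\delta^{1/3}$ and $\delta^{1/2}$. We also give an example with white Gaussian noise in which approximation training of two blocks beats reconstruction training of one block by an arbitrarily large factor.
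\end{abstract}

\section{Introduction}

A method for an ill-posed problem $Ax=z$ has to balance accuracy against stability, and the best possible balance depends on what is known about the unknown $x$. Learned methods extract this knowledge from samples. It is therefore natural to demand that a learned method be nearly optimal for whichever distribution generated its training data.

Invertible residual networks (iResNets) \cite{behrmann} are good candidates for such a guarantee, because the stability of their inverses is built into the architecture. Arndt et al.\ introduced them as regularization schemes in \cite{regtheory} and compared two ways of training them in \cite{bayes}. \emph{Approximation training} fits the network to the forward operator. For a single block and a prior with independent spectral coefficients, its outcome is affine and depends on the prior only through the mean. \emph{Reconstruction training} fits the inverse network to the ground truth, and its outcome is the projection of the posterior mean onto the set of admissible inverses. This comparison has been taken as a reason to prefer reconstruction training, although it requires inverting the network in every training step \cite{imaging}.

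These results identify the minimizers, but they do not say how far the minimizers are from an optimal reconstruction method. In this article we ask: \emph{how many residual blocks does an iResNet need to be optimal up to a constant factor for every prior?} We measure the mean squared error over the prior, in the worst case over all noise of a given level $\delta$. The answer is two, and for this criterion depth matters more than the choice of the loss.
\begin{itemize}
\item With two blocks, approximation training is optimal up to the factor $4\sqrt2$ in the root mean squared error (Theorem~\ref{thm:two}). The first block can be fixed and linear, and training the second one is then a convex problem. No source condition or approximation property is assumed.
\item With one block, no training is optimal up to a constant. The loss in the rate is determined exactly (Corollary~\ref{cor:one} and Theorem~\ref{thm:rates}). For stationary priors and mildly ill-posed deconvolution there is a whole range of rates that one block attains only if a fixed linear filter already does (Theorem~\ref{thm:converse}).
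\item The obstruction persists for independent white Gaussian noise (Theorem~\ref{thm:gauss} and Corollary~\ref{cor:white}). The projection computed by reconstruction training can thus have a much larger error than the posterior mean.
\end{itemize}

Section~\ref{sec:setting} fixes the setting and describes the optimal error in terms of Lipschitz maps. Section~\ref{sec:approx} treats approximation training and also shows that depth has no effect for independent coefficients. Section~\ref{sec:reco} contains the lower bounds for a single block. In Section~\ref{sec:example}, upper and lower bounds are matched in a deblurring problem, and Section~\ref{sec:discussion} discusses the scope of the results.

\subsection*{Related literature}

The convergence theorem for iResNets in \cite[Theorem 3.1]{regtheory} assumes that the trained network has a local approximation property, and \cite[Remark 3.1]{regtheory} derives rates from a quantitative form of this assumption. Arndt and Nickel \cite{imaging} extend the theorem to concatenated blocks and nonlinear operators. They point out that a single block is monotone while a concatenation need not be, and they use $12$ and $20$ blocks in their experiments. We are not aware of earlier optimality results for trained iResNets with general priors, or of lower bounds on rates that separate different depths.

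Our benchmark is an instance of the distributionally robust problem of van Maarschalkerwaart et al.\ \cite{dro}, who bound it from above by an accuracy term plus a Lipschitz term \cite[Theorem 4.2]{dro}. We need the reverse inequality as a tool (Lemma~\ref{lem:benchmark}). It is close in spirit to the duality between martingale couplings and Lipschitz graphs of Kramkov and S\^irbu \cite{kramkov}, and our proof borrows from Ball \cite{ball} the use of reversible Markov chains as dual objects for Lipschitz maps. Optimal decoders without architectural constraints are studied in \cite{bourrier,gottschling}, and Lipschitz decoders obtained by extension in \cite{cohen}. The networks that we use as competitors resemble null space networks \cite{schwab} and the equilibrium equations of \cite{obmann}. Our lower bounds use exchangeable pairs in the manner of Stein \cite{stein}. For classical converse and saturation results on linear filters, see \cite{engl}.

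\section{Problem setting and basic properties}\label{sec:setting}

As in \cite{bayes}, the task is to recover $x$ from $z^\delta=Ax+\eta$. We do not need densities or finite dimension. For a random vector $w$ we write $\|w\|_2=(\E\|w\|^2)^{1/2}$.

\begin{assumption}\label{ass}
Throughout, $X\neq\{0\}$ is a real separable Hilbert space, and $A\in L(X,X)$ is self-adjoint and positive semidefinite with $\|A\|\le1$. The prior $p_X$ is a Borel probability measure on $X$ with finite second moment. For $x\sim p_X$ we put $\mu_X=\E x$ and $\std=\|x-\mu_X\|_2$.
\end{assumption}

For a Borel map $\psi\colon X\to X$ and $\delta>0$, the worst-case error and the optimal error are
\begin{equation}
R(\psi,\delta)=\sup_{\|\eta\|_2\le\delta}\|\psi(Ax+\eta)-x\|_2,\qquad R_*(\delta)=\inf_\psi R(\psi,\delta).
\end{equation}
The supremum runs over all joint distributions of $(x,\eta)$ with $x\sim p_X$. Thus, as in classical regularization theory, only the size of the noise is prescribed. In particular, errors in the forward model are covered.

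An iResNet with $N$ blocks is a map
\begin{equation}
\varphi=(\Id-f_N)\circ\dots\circ(\Id-f_1),\qquad \Lip(f_i)\le L_i<1,\qquad 1-L:=\prod_{i=1}^N(1-L_i).
\end{equation}
The bounds $L_i$ are regarded as part of the network. By Banach's fixed point theorem, $\varphi$ is bijective and $\Lip(\varphi^{-1})\le1/(1-L)$. Following \cite{bayes}, we let the $f_i$ range over all maps that obey the bounds and consider the limit of infinitely many samples.

The training data are pairs $(x,z^\delta)$ whose noise is independent of $x$, has mean zero and satisfies $\|\eta\|_2=\delta$. For given bounds $L_i$, approximation training minimizes $\|\varphi(x)-z^\delta\|_2$, and reconstruction training minimizes $\|\varphi^{-1}(z^\delta)-x\|_2$. Approximation training has to be complemented by a choice of the $L_i$. We choose them so that the attained loss divided by $1-L$ is minimal, a rule reminiscent of \cite{hanke}. Altogether, we minimize
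\begin{equation}\label{eq:J}
J(\varphi,\delta)=\frac{\|\varphi(x)-z^\delta\|_2}{1-L}=\frac{\big(\|\varphi(x)-Ax\|_2^2+\delta^2\big)^{1/2}}{1-L}.
\end{equation}
The first expression involves neither $\varphi^{-1}$ nor the value of $\delta$. We denote the infimum of \eqref{eq:J} over all iResNets with $N$ blocks by $J_N(\delta)$. Since the identity is a block with bound $0$, we have $J_{N+1}\le J_N$.

\begin{lemma}\label{lem:basic}
Every iResNet satisfies
\begin{equation}
\|\varphi^{-1}(z^\delta)-x\|_2\le J(\varphi,\delta)\qquad\text{and}\qquad R(\varphi^{-1},\delta)\le\sqrt2\,J(\varphi,\delta).
\end{equation}
If $N=1$, then $\psi=\varphi^{-1}$ is monotone, i.e., $\langle\psi(z)-\psi(z'),z-z'\rangle\ge0$ for all $z,z'\in X$.
\end{lemma}

\begin{proof}
For all $x,z\in X$ we have $\|\varphi^{-1}(z)-x\|\le\|z-\varphi(x)\|/(1-L)$. This gives the first estimate. It also gives $R(\varphi^{-1},\delta)\le(\|\varphi(x)-Ax\|_2+\delta)/(1-L)$, which implies the second. For $N=1$ we have $\langle\varphi(x)-\varphi(x'),x-x'\rangle\ge(1-L)\|x-x'\|^2$, and the last claim follows.
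\end{proof}

We repeatedly use Kirszbraun's theorem \cite[Chapter 1]{benyamini}: a $K$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $K$-Lipschitz extension to the whole space. It enters the following description of $R_*$, in which $\rho(\psi)=\|\psi(Ax)-x\|_2$ denotes the error for exact data.

\begin{lemma}\label{lem:benchmark}
Let $\kappa(\delta)$ be the infimum of $(\rho(\psi)^2+\delta^2\Lip(\psi)^2)^{1/2}$ over all Lipschitz maps $\psi\colon X\to X$. Then, for all $\delta>0$,
\begin{equation}
\kappa(\delta)\le R_*(\delta)\le\sqrt2\,\kappa(\delta).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Below, $\lesssim$ and $\asymp$ denote one-sided and two-sided estimates up to positive constants. Rates in $\delta$ refer to $\delta\to0$.

\section{Approximation training}\label{sec:approx}

By Lemma~\ref{lem:benchmark}, it suffices to compete with Lipschitz maps $\psi$. Such a map need not be injective or monotone, so it may be far from the inverse of any iResNet. Nevertheless, it can be converted into an iResNet with a small \emph{forward} error.

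For $0<s\le1$, define $B_s=\max\{A,s\}$ by functional calculus. Its inverse is the squared soft TSVD of \cite[Lemma 4.2]{regtheory}, without the bias. The spectral theorem gives
\begin{equation}\label{eq:Bs}
\|\Id-B_s\|\le1-s,\qquad\|B_s-A\|\le s,\qquad\|AB_s^{-1}\|\le1.
\end{equation}
Hence
\begin{equation}
\Phi_s=\{(\Id-f)\circ B_s\mid\Lip(f)\le1/2\}
\end{equation}
is a convex set of two-block iResNets with $L_1=1-s$, $L_2=1/2$ and $1-L=s/2$. Let $J_\Phi(\delta)$ be the infimum of $J(\varphi,\delta)$ over $s\in(0,1]$ and $\varphi\in\Phi_s$.

\begin{lemma}\label{lem:two}
Let $\Lip(\psi)\le K$ with $K\ge1/2$, and let $s=1/(2K)$. Then there is a $\varphi\in\Phi_s$ with $\|\varphi(x)-Ax\|\le s\|x-\psi(Ax)\|$ for all $x\in X$. Consequently,
\begin{equation}\label{eq:oracle}
J_2(\delta)^2\le J_\Phi(\delta)^2\le4\rho(\psi)^2+16K^2\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $f(w)=(B_s-A)\psi(AB_s^{-1}w)$. By \eqref{eq:Bs}, $\Lip(f)\le sK=1/2$, so $\varphi=(\Id-f)\circ B_s$ belongs to $\Phi_s$. It satisfies
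\begin{equation}
\varphi(x)-Ax=(B_s-A)\big(x-\psi(Ax)\big),
\end{equation}
which gives the first claim. Therefore $J(\varphi,\delta)^2\le(2/s)^2(s^2\rho(\psi)^2+\delta^2)$, which is \eqref{eq:oracle}.
\end{proof}

We can now prove that two blocks suffice.

\begin{theorem}\label{thm:two}
Let $0<\delta\le\std$. Then, for all $N\ge2$,
\begin{equation}
\tfrac1{\sqrt2}R_*(\delta)\le J_N(\delta)\le J_\Phi(\delta)\le4R_*(\delta).
\end{equation}
In particular, suppose that $\varphi$ minimizes $J(\cdot,\delta)$ up to a factor $c\ge1$, either over $\bigcup_s\Phi_s$ or over all iResNets with $N\ge2$ blocks. Then
\begin{equation}
R(\varphi^{-1},\delta)\le4\sqrt2\,c\,R_*(\delta).
\end{equation}
\end{theorem}

\begin{proof}
In view of Lemmas~\ref{lem:basic} and~\ref{lem:benchmark}, it remains to prove $J_\Phi(\delta)\le4\kappa(\delta)$. Let $\psi$ be Lipschitz and $K=\Lip(\psi)$. We have to show
\begin{equation}\label{eq:goal}
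J_\Phi(\delta)^2\le16\big(\rho(\psi)^2+K^2\delta^2\big).
\end{equation}
For $K\ge1/2$, this follows from \eqref{eq:oracle}.

Let $K<1/2$. The standard deviation of $\psi(Ax)$ is at most $\|\psi(Ax)-\psi(A\mu_X)\|_2\le K\std$. Centering and the triangle inequality thus give $\rho(\psi)\ge(1-K)\std$. Since $\delta\le\std$, the function $K\mapsto(1-K)^2\std^2+K^2\delta^2$ is nonincreasing on $[0,1/2]$. Hence the right-hand side of \eqref{eq:goal} is at least $4(\std^2+\delta^2)$. On the other hand, \eqref{eq:oracle} for the constant map $\mu_X$ and the Lipschitz bound $1/2$ reads $J_\Phi(\delta)^2\le4(\std^2+\delta^2)$.
\end{proof}

Some restriction on $\delta$ is needed here, since $J_N(\delta)\ge\delta$ and $R_*(\delta)\le\std$. The theorem shows that further blocks can improve $J$ by at most the factor $4\sqrt2$. It also shows that the normalized training loss determines the optimal error of the inverse problem up to this factor.

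\begin{remark}[Finite datasets]
For $\varphi\in\Phi_s$, the map $(x,z)\mapsto\varphi(x)-z$ is $2$-Lipschitz on $X\times X$. Let $W$ be the $2$-Wasserstein distance between the distribution of $(x,z^\delta)$ and the empirical distribution of a dataset. The root mean squared loss on the dataset then differs from $\|\varphi(x)-z^\delta\|_2\ge\delta$ by at most $2W$. If $W\le\delta/6$, their ratio lies in $[2/3,4/3]$. So Theorem~\ref{thm:two} applies with $c=2$ to every minimizer of the empirical version of $J$ over $\bigcup_s\Phi_s$.
\end{remark}

For a single block there is a similar construction, but the Lipschitz constant enters quadratically.

\begin{lemma}\label{lem:one}
Let $G\colon X\to X$ satisfy $\|G(x)-G(x')\|\le K\|A^{1/2}(x-x')\|$ for all $x,x'\in X$. Then
\begin{equation}
J_1(\delta)\le2\|G(x)-x\|_2+2(2+K^2)\,\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=1/(2+K^2)$, so that $1-2s=sK^2$. We take $\varphi=A+s(\Id-G)$, whose residual function is $f=(1-s)\Id-A+sG$. For $h=x-x'$ put $q=\langle Ah,h\rangle$ and $b=\|(1-s)h-Ah\|$. From $\|Ah\|^2\le q$ we get $b^2+sK^2q\le(1-s)^2\|h\|^2$. The Cauchy--Schwarz inequality yields
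\begin{equation}
\|f(x)-f(x')\|\le b+\sqrt s\sqrt{sK^2q}\le\sqrt{1+s}\,(1-s)\|h\|\le(1-s/2)\|h\|.
\end{equation}
Thus $\varphi$ is a block with $1-L=s/2$, and $\|\varphi(x)-Ax\|_2=s\|G(x)-x\|_2$. The claim follows from \eqref{eq:J}.
\end{proof}

\begin{corollary}\label{cor:one}
If $R_*(\delta)\lesssim\delta^\beta$ for some $\beta\in(0,1]$, then $J_2(\delta)\lesssim\delta^\beta$ and $J_1(\delta)\lesssim\delta^{\beta/(2-\beta)}$.
\end{corollary}

\begin{proof}
For small $t>0$, Lemma~\ref{lem:benchmark} provides $\psi_t$ with $\rho(\psi_t)\lesssim t^\beta$ and $\Lip(\psi_t)\lesssim t^{\beta-1}$. Apply Lemma~\ref{lem:two} with $t=\delta$. Since $\|Ah\|\le\|A^{1/2}h\|$, we can also apply Lemma~\ref{lem:one} to $G=\psi_t\circ A$, with $t=\delta^{1/(2-\beta)}$.
\end{proof}

\subsection*{Approximation training for independent coefficients}

The gain from the second block is due to dependence between the spectral coefficients of $x$. Under the independence assumption of \cite{bayes}, the affine minimizer of \cite[Theorem 3.1]{bayes} remains optimal at every depth.

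\begin{theorem}\label{thm:product}
Let $X=\R^n$, and let $(v_j)$ be an orthonormal basis with $Av_j=\lambda_jv_j$. Assume that the coefficients $x_j=\langle x,v_j\rangle$ are independent with standard deviations $b_j$. Then every iResNet of any depth with $1-L=\varepsilon$ satisfies
\begin{equation}
\|\varphi(x)-Ax\|_2^2\ge\sum_j(\varepsilon-\lambda_j)_+^2\,b_j^2.
\end{equation}
Equality holds for the single affine block $\varphi(x)=B_\varepsilon x-(B_\varepsilon-A)\mu_X$. In particular, $J_N=J_1$ for all $N$.
\end{theorem}

\begin{proof}
We use the first terms of the Hoeffding decomposition. Write $\varphi(x)=\E\varphi(x)+\sum_jg_j+h$ with $g_j=\E(\varphi(x)|x_j)-\E\varphi(x)$, and put $t_j=\|g_j\|_2$. By independence, $\E(h|x_j)=0$ for all $j$. Orthogonality and the triangle inequality give
\begin{equation}\label{eq:anova}
\|\varphi(x)-Ax\|_2^2\ge\sum_j\|g_j-\lambda_j(x_j-\E x_j)v_j\|_2^2+\|h\|_2^2\ge\sum_j(t_j-\lambda_jb_j)^2+\|h\|_2^2.
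\end{equation}
Let $S=\{j\mid t_j<\varepsilon b_j\}$, and let $x'$ arise from $x$ by resampling the coefficients in $S$ independently. Since $\|\varphi(x)-\varphi(x')\|\ge\varepsilon\|x-x'\|$,
\begin{equation}
\varepsilon^2\sum_{j\in S}b_j^2\le\tfrac12\|\varphi(x)-\varphi(x')\|_2^2=\big\|\varphi(x)-\E\big(\varphi(x)\,|\,(x_j)_{j\notin S}\big)\big\|_2^2\le\sum_{j\in S}t_j^2+\|h\|_2^2.
\end{equation}
In the last step, we compared the conditional expectation with the predictor $\E\varphi(x)+\sum_{j\notin S}g_j$. The right-hand side of \eqref{eq:anova} is therefore at least
\begin{equation}
\sum_j\Big((t_j-\lambda_jb_j)^2+(\varepsilon^2b_j^2-t_j^2)_+\Big).
\end{equation}
Suppose $\lambda_j<\varepsilon$. As a function of $t_j$, the $j$-th term is nonincreasing on $[0,\varepsilon b_j]$ and nondecreasing afterwards, so it is at least $(\varepsilon-\lambda_j)^2b_j^2$. The other terms are nonnegative. Finally, the affine block satisfies $\varphi(x)-Ax=(B_\varepsilon-A)(x-\mu_X)$ and attains the bound.
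\end{proof}

\section{Reconstruction training with a single block}\label{sec:reco}

One might hope that the factor $K^2$ in Lemma~\ref{lem:one} disappears under reconstruction training. We show that it reflects a limitation of the architecture. Our only input is monotonicity, so the bounds apply to every training strategy and every $L<1$. Let $\Rmon(\delta)$ be the infimum of $R(\psi,\delta)$ over all monotone Borel maps. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:monJ}
\Rmon(\delta)\le\inf_{\varphi\text{ with one block}}R(\varphi^{-1},\delta)\le\sqrt2\,J_1(\delta).
\end{equation}

\begin{lemma}\label{lem:pair}
Let $(x,z)$ and $(x',z')$ be square integrable and exchangeable, i.e., swapping them preserves their joint distribution. Suppose that $w=\E(z-z'\,|\,x,z)$ is not almost surely zero. Then every monotone Borel map $\psi$ satisfies
\begin{equation}
\|\psi(z)-x\|_2\ge\frac{-\E\langle x,w\rangle}{\|w\|_2}.
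\end{equation}
\end{lemma}

\begin{proof}
We may assume $\|\psi(z)\|_2<\infty$. Monotonicity and exchangeability give
\begin{equation}
0\le\E\langle\psi(z)-\psi(z'),z-z'\rangle=2\,\E\langle\psi(z),z-z'\rangle=2\,\E\langle\psi(z),w\rangle.
\end{equation}
Hence $-\E\langle x,w\rangle\le\E\langle\psi(z)-x,w\rangle\le\|\psi(z)-x\|_2\|w\|_2$.
\end{proof}

In our applications, $z'$ is a symmetric random shift of $z$. Then $w$ is a second difference, to which the smooth part of the data contributes very little. The next lemma transfers such bounds to Gaussian noise by a standard change of measure.

\begin{lemma}\label{lem:smooth}
Let $X$ be finite-dimensional, $\xi$ a standard Gaussian vector, $\sigma>0$, and $\psi$ monotone and Lipschitz. Then $\bar\psi(z)=\E\,\psi(z+\sigma\xi)$ is monotone. For all fixed $x,\eta\in X$ with $\|\eta\|\le\sigma$,
\begin{equation}
\|\bar\psi(Ax+\eta)-x\|^2\le e\;\E\|\psi(Ax+\sigma\xi)-x\|^2.
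\end{equation}
\end{lemma}

\begin{proof}
Averages of translates of a monotone map are monotone. With $Y=\exp(\langle\xi,\eta\rangle/\sigma-\|\eta\|^2/(2\sigma^2))$ we have $\bar\psi(Ax+\eta)-x=\E[Y(\psi(Ax+\sigma\xi)-x)]$. Now use the Cauchy--Schwarz inequality and $\E Y^2=\exp(\|\eta\|^2/\sigma^2)\le e$.
\end{proof}

The following example satisfies all conditions of \cite[Assumption 2.1]{bayes}: the dimension is finite, the prior has a density, and the noise is independent and centered with a density.

\begin{theorem}\label{thm:gauss}
Let $X=\R^4=\mathbb C^2$ and $A(x_1,x_2)=(x_1,0)$. For an integer $k\ge2$ put $\sigma=1-\cos(\pi/k)$ and
\begin{equation}
x=u(t)+\sigma\zeta,\qquad u(t)=(e^{it},e^{ikt}),\qquad z^\delta=Ax+\sigma\xi,\qquad\delta=2\sigma.
\end{equation}
Here $t$ is uniform on $\R/2\pi\mathbb Z$, the vectors $\zeta,\xi$ are standard Gaussian in $\R^4$, and all three are independent.
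\begin{enumerate}
\item[(i)] Every iResNet with one block has $\|\varphi^{-1}(z^\delta)-x\|_2>1/4$.
\item[(ii)] We have $J_\Phi(\delta)\le20\sqrt\delta$. Hence a two-block network trained as in Theorem~\ref{thm:two} has $\|\varphi^{-1}(z^\delta)-x\|_2\le20c\sqrt\delta$, which tends to zero as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The map $\psi(z)=\E\,\varphi^{-1}(z+\sigma A\zeta)$ is monotone and Lipschitz. Let $z(t)=(e^{it},-\sigma e^{ikt})$, so that $\|z(t)-Au(t)\|=\sigma$. Jensen's inequality with respect to $\zeta$ and Lemma~\ref{lem:smooth} give
\begin{equation}
\|\varphi^{-1}(z^\delta)-x\|_2\ge\|\psi(Au(t)+\sigma\xi)-u(t)\|_2\ge e^{-1/2}\|\bar\psi(z(t))-u(t)\|_2.
\end{equation}
Let $t'=t\pm\pi/k$ with an independent uniform sign. We apply Lemma~\ref{lem:pair} to $(u(t),z(t))$ and $(u(t'),z(t'))$. Here $w=\sigma(e^{it},-2e^{ikt})$, so $\langle u(t),w\rangle=-\sigma$ and $\|w\|=\sqrt5\,\sigma$. The error is thus at least $(5e)^{-1/2}>1/4$.

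(ii) The map $Au(t)\mapsto u(t)$ is Lipschitz with constant $K=\sqrt{1+k^2}\ge2$. Its Kirszbraun extension has $\rho\le(K+1)\|\sigma\zeta\|_2\le\frac32K\delta$. By \eqref{eq:oracle}, $J_\Phi(\delta)\le5K\delta$. Since $\delta\le\pi^2/k^2$, we have $K\sqrt\delta\le4$. The last claim follows from Lemma~\ref{lem:basic}.
\end{proof}

\subsection*{Stationary priors and deconvolution}

The same mechanism acts for every shift-invariant prior. Let $\mathbb T=\R/2\pi\mathbb Z$, equipped with the normalized Lebesgue measure. We write $\hat x_k$ for Fourier coefficients and $U_hx=x(\cdot-h)$ for shifts.

\begin{assumption}\label{ass:stat}
Let $X=L^2(\mathbb T^d,\R)$, and let $p_X$ be invariant under all shifts. Let $\widehat{(Ax)}_k=\lambda_k\hat x_k$ with $\lambda_k=\lambda_{-k}\le1$ and
\begin{equation}
c_A(1+|k|)^{-a}\le\lambda_k\le C_A(1+|k|)^{-a}\qquad(k\in\mathbb Z^d)
\end{equation}
for some $a,c_A,C_A>0$.
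\end{assumption}

The smoothness of the signals is measured by the spectral tails
\begin{equation}
T_m=\Big(\sum_{|k|\ge2^m}S_k\Big)^{1/2},\qquad S_k=\E|\hat x_k|^2,\qquad m=0,1,2,\dots
\end{equation}
For $\alpha\in(0,1)$ we put
\begin{equation}
\nu=\min\{a,2-2\alpha\},\qquad\omega_m=\sum_{j=0}^m4^{-(1-\alpha)(m-j)}\,2^{-aj}.
\end{equation}
Then $\omega_m\asymp2^{-\nu m}$ if $a\ne2-2\alpha$, and $\omega_m=(m+1)2^{-\nu m}$ otherwise.

\begin{lemma}\label{lem:scale}
Let Assumption~\ref{ass:stat} hold. Suppose that $T_m>0$ and that $T_j\le D\,2^{\alpha(m-j)}T_m$ for $0\le j\le m$ and some $D\ge1$. Then there is a Fourier multiplier $M$ such that the noise $\eta=Mx$ satisfies
\begin{equation}
\|\eta\|_2\le17C_AD^2\omega_mT_m\qquad\text{and}\qquad\|\psi(Ax+\eta)-x\|_2\ge T_m/5
\end{equation}
for every monotone Borel map $\psi$.
\end{lemma}

\begin{proof}
Let $s=16C_AD^2\omega_m$ and define $z=Ax+\eta$ by
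\begin{equation}
\hat z_k=\lambda_k\hat x_k\quad(|k|<2^m),\qquad\hat z_k=-s\hat x_k\quad(|k|\ge2^m).
\end{equation}
For $|k|\ge2^m$ we have $\lambda_k\le C_A2^{-am}\le C_A\omega_m$. This gives the bound on $\|\eta\|_2$.

Let $h$ be an independent centered Gaussian vector in $\R^d$ with covariance $2\cdot4^{-m}\Id$, and put $(x',z')=(U_hx,U_hz)$. The pairs $(x,z)$ and $(x',z')$ are exchangeable, because $h$ is symmetric, $p_X$ is shift-invariant, and $x\mapsto z$ commutes with shifts. The vector $w$ of Lemma~\ref{lem:pair} has the coefficients
\begin{equation}
\hat w_k=q_k\hat z_k,\qquad q_k=1-\exp(-4^{-m}|k|^2).
\end{equation}
We have $q_0=0$, and $1/2\le q_k\le1$ for $|k|\ge2^m$. On the shell $2^j\le|k|<2^{j+1}$ we have $q_k\lambda_k\le4C_A4^{j-m}2^{-aj}$. Summing over the shells and using the hypothesis on $T_j$, we obtain
\begin{align}
\sum_{|k|<2^m}q_k\lambda_kS_k&\le4C_A\sum_{j<m}4^{j-m}2^{-aj}T_j^2\le4C_AD^2\omega_mT_m^2=\tfrac14sT_m^2,\\
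\Big(\sum_{|k|<2^m}q_k^2\lambda_k^2S_k\Big)^{1/2}&\le4C_A\sum_{j<m}4^{j-m}2^{-aj}T_j\le4C_AD\,\omega_mT_m\le\tfrac14sT_m.
\end{align}
Therefore $-\E\langle x,w\rangle\ge\frac12sT_m^2-\frac14sT_m^2=\frac14sT_m^2$ and $\|w\|_2\le\frac54sT_m$. Lemma~\ref{lem:pair} completes the proof.
\end{proof}

The noise in this lemma is simply an error in the convolution kernel. The lemma leads to a converse theorem: a single block can attain a given rate only if the signals are correspondingly smooth, whatever other structure the prior has.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:stat} hold, let $\alpha\in(0,1)$ with $a\ne2-2\alpha$, and put
\begin{equation}
\beta=\frac{\alpha}{\alpha+\nu}=\frac{\alpha}{\min\{\alpha+a,\,2-\alpha\}}.
\end{equation}
\begin{enumerate}
\item[(i)] If $T_m\asymp2^{-\alpha m}$, then $\Rmon(\delta)\gtrsim\delta^\beta$.
\item[(ii)] If $\Rmon(\delta)\lesssim\delta^\beta$, then $T_m\lesssim2^{-\alpha m}$.
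\item[(iii)] If $a<2-2\alpha$, then $\Rmon(\delta)\lesssim\delta^\beta$ holds if and only if the linear filter $B_s^{-1}$ with $s=\delta^{a/(\alpha+a)}$ satisfies $R(B_s^{-1},\delta)\lesssim\delta^\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:scale} applies to all $m$ with a common $D$. It gives $\Rmon(C2^{-(\alpha+\nu)m})\gtrsim2^{-\alpha m}$ for some constant $C$. Since $\Rmon$ is nondecreasing, the claim follows.

(ii) Suppose that $2^{\alpha m}T_m$ is unbounded. Then it tends to infinity along the indices $m$ at which it exceeds all of its previous values. At these indices, Lemma~\ref{lem:scale} applies with $D=1$. Since $\omega_mT_m\to0$, we get $T_m\lesssim(2^{-\nu m}T_m)^\beta$ along them. Because $\nu\beta/(1-\beta)=\alpha$, this means $T_m\lesssim2^{-\alpha m}$, a contradiction.

(iii) The filter $B_s^{-1}$ is monotone, which gives one implication. Conversely, (ii) yields $T_m\lesssim2^{-\alpha m}$. For any $a>0$, this bound implies
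\begin{equation}\label{eq:filter}
R(B_s^{-1},\delta)\le\Big(\sum_{\lambda_k<s}S_k\Big)^{1/2}+\frac\delta s\lesssim s^{\alpha/a}+\frac\delta s=2\,\delta^{\alpha/(\alpha+a)}.
\end{equation}
For $a<2-2\alpha$, the last exponent equals $\beta$.
\end{proof}

Signals with jumps typically have $T_m\asymp2^{-m/2}$. For every stationary prior with this decay and every $a>1$, part (i) shows that a single block cannot converge faster than $\delta^{1/3}$.

\section{Deblurring a profile of unknown position}\label{sec:example}

We now determine all rates for a fixed profile at a random position. Let $\Raff(\delta)$ be the infimum of $R(\psi,\delta)$ over all continuous affine maps.

\begin{theorem}\label{thm:rates}
Let $A$ be as in Assumption~\ref{ass:stat} with $d=1$. Let $x=U_tu$, where $t$ is uniform on $\mathbb T$ and $u\in X$ satisfies $|\hat u_k|\asymp|k|^{-\alpha-1/2}$ for $k\ne0$. Suppose that $\alpha\in(0,1)$ and $a\notin\{1-\alpha,2-2\alpha\}$. Then
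\begin{align}
\Raff(\delta)&\asymp\delta^{\alpha/(\alpha+a)},\\
\Rmon(\delta)\asymp J_1(\delta)&\asymp\delta^{\alpha/\min\{\alpha+a,\,2-\alpha\}},\\
R_*(\delta)\asymp J_2(\delta)&\asymp\delta^{\alpha/\min\{\alpha+a,\,1\}}.
\end{align}
\end{theorem}

\begin{proof}
For $b\in\{0,\frac12,1\}$ we have $\alpha+ab\ne1$, and we put $\gamma_b=\min\{\alpha+ab,1\}$. If $t,t'\in\mathbb T$ have distance $r\in(0,\pi]$, then
\begin{equation}\label{eq:dist}
\|A^b(U_tu-U_{t'}u)\|^2\asymp\sum_{k\ge1}k^{-1-2(\alpha+ab)}\sin^2(kr/2)\asymp r^{2\gamma_b}.
\end{equation}
Here we used $\sin(kr/2)\asymp kr$ for $k\le\pi/r$ and $\sin^2\le1$ for the remaining terms.

\textit{Upper bounds.} Take $n\ge2$ equally spaced points $t_i\in\mathbb T$ and $b\in\{\frac12,1\}$. By \eqref{eq:dist} and Kirszbraun's theorem, there is a map $\psi_b$ with
\begin{equation}
\psi_b(A^bU_{t_i}u)=U_{t_i}u\quad\text{for all }i,\qquad\Lip(\psi_b)\lesssim n^{\gamma_b-\alpha}.
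\end{equation}
Comparing $t$ with the nearest $t_i$ gives $\|\psi_b(A^bx)-x\|\lesssim n^{\gamma_b-\alpha}n^{-\gamma_b}+n^{-\alpha}=2n^{-\alpha}$. We apply Lemma~\ref{lem:two} to $\psi_1$ and Lemma~\ref{lem:one} to $G=\psi_{1/2}\circ A^{1/2}$. Since $2(\gamma_{1/2}-\alpha)=\nu$, this gives
\begin{equation}
J_2(\delta)\lesssim n^{-\alpha}+n^{\gamma_1-\alpha}\delta,\qquad J_1(\delta)\lesssim n^{-\alpha}+n^\nu\delta.
\end{equation}
The choices $n\asymp\delta^{-1/\gamma_1}$ and $n\asymp\delta^{-1/(\alpha+\nu)}$ yield the upper bounds for $J_2$ and $J_1$. Since $T_m\asymp2^{-\alpha m}$, the upper bound for $\Raff$ follows from \eqref{eq:filter}.

\textit{Lower bounds.} By Lemma~\ref{lem:basic} and \eqref{eq:monJ}, it suffices to bound $\Rmon$, $R_*$ and $\Raff$ from below. The bound for $\Rmon$ is Theorem~\ref{thm:converse}(i).

For $R_*$, use \eqref{eq:dist} to choose $r\asymp\delta^{1/\gamma_1}$ with $\|A(U_rx-x)\|\le\delta$. For any $\psi$, the noise $\eta=A(U_rx-x)$ gives $\|\psi(AU_rx)-x\|_2\le R(\psi,\delta)$. Zero noise and shift invariance give $\|\psi(AU_rx)-U_rx\|_2\le R(\psi,\delta)$. Hence $2R(\psi,\delta)\ge\|U_rx-x\|_2\asymp\delta^{\alpha/\gamma_1}$.

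Finally, let $\psi$ be affine with linear part $W$. Taking $\eta=\pm\delta v$ with unit vectors $v$ and an independent uniform sign shows that $R(\psi,\delta)^2\ge\rho(\psi)^2+\delta^2\|W\|^2$. The coefficients $\hat x_k=\hat u_ke^{-ikt}$, $k\ne0$, are centered and mutually orthogonal random variables. With the Fourier basis $(e_k)$ and the complexification of $W$, we get
\begin{equation}
\rho(\psi)^2\ge\sum_{k\ne0}|\hat u_k|^2\|\lambda_kWe_k-e_k\|^2\ge\frac14\sum_{k\ne0,\ \lambda_k\|W\|\le1/2}|\hat u_k|^2\gtrsim(1+\|W\|)^{-2\alpha/a}.
\end{equation}
Minimizing over $\|W\|$ gives $R(\psi,\delta)\gtrsim\delta^{\alpha/(\alpha+a)}$.
\end{proof}

For $a>2-2\alpha$, the optimal rate is $\delta^\alpha$ and the best rate of a single block is $\delta^{\alpha/(2-\alpha)}$. The exponent in Corollary~\ref{cor:one} is therefore sharp for every $\beta\in(0,1)$, even if arbitrary training is allowed. Since $\Rmon\asymp J_1$, reconstruction training does not improve on the worst-case rate of approximation training in this example.

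The simplest instance is the sawtooth $u(y)=y$ on $(-\pi,\pi)$. It has one edge, and $|\hat u_k|=1/|k|$ gives $\alpha=1/2$. Table~\ref{tab} lists the rates for $A=(\Id-\partial_y^2)^{-1}$, an implicit Euler step of the heat equation, for which $a=2$.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
reconstruction method & best worst-case error\\
\midrule
affine maps & $\delta^{1/5}$\\
one block, any training & $\delta^{1/3}$\\
two blocks, approximation training & $\delta^{1/2}$\\
arbitrary maps & $\delta^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Exact rates for deblurring an edge of unknown position.}\label{tab}
\end{table}

The exponent $1/3$ also appears in the discretized problem with white noise.

\begin{corollary}\label{cor:white}
In Theorem~\ref{thm:rates}, let $\alpha=1/2$ and $a>1$. Let $X_n$ be the space of real trigonometric polynomials of degree at most $n$, and let $u_n$ be the projection of $u$ onto $X_n$. Suppose that $x=U_tu_n$ is observed through $Ax+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector in $X_n$. There are constants $c,C>0$ such that, for all small $\sigma$ and all $n\ge C\sigma^{-2/3}$, the posterior mean has root mean squared error at most $C\sigma^{1/2}$, whereas
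\begin{equation}
\|\psi(Ax+\sigma\xi)-x\|_2\ge c\,\sigma^{1/3}
\end{equation}
for every monotone Lipschitz map $\psi\colon X_n\to X_n$. This includes the outcome of reconstruction training with one block.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:scale} applies without change in the shift-invariant space $X_n$. For $n\ge2^{m+1}$, the truncated prior has $T_j\asymp2^{-j/2}$ for $j\le m$, uniformly in $n$ and $m$. Since $\nu=1$, the lemma provides a noise $\eta=Mx$ with $\|\eta\|_2\le C'2^{-3m/2}$ under which every monotone map has error $\gtrsim2^{-m/2}$. The norm $\|\eta\|=\|Mu_n\|$ does not depend on $t$. Choose the smallest $m$ with $C'2^{-3m/2}\le\sigma$ and apply Lemma~\ref{lem:smooth} to obtain the lower bound.

For the upper bound, divide the first Fourier coefficient of the data by $\lambda_1\hat u_1$. The result is $e^{-it}+\sigma\xi'$, where $\xi'$ is a complex Gaussian variable whose distribution does not depend on $n$. Its argument gives an estimate $\tilde t$ within distance $\pi\sigma|\xi'|$ of $t$. By \eqref{eq:dist}, $\|U_{\tilde t}u_n-x\|_2\le\|U_{\tilde t}u-U_tu\|_2\lesssim\sigma^{1/2}$. The posterior mean is at least as accurate.
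\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

Two residual blocks are necessary and sufficient for an iResNet to be order-optimal for all priors. With two blocks, fitting the forward operator extracts all information about the prior that matters for the worst-case error, up to a constant factor. The noise does not affect the minimizer for fixed Lipschitz bounds, as observed in \cite{bayes}. It does affect the value of the loss, and this is enough to select the bounds. With one block, monotonicity limits the rate regardless of the loss. By Theorem~\ref{thm:product}, this difference cannot be seen for independent spectral coefficients.

Three points delimit these results. First, Theorem~\ref{thm:two} concerns the worst case over all noise of a given level. It does not assert Bayes optimality for a known noise distribution, where reconstruction training may still have an advantage. Second, the lower bounds concern a block applied directly to $z^\delta$, with the noise level measured on $z$. They do not cover additional preprocessing of the data, or noise of the form $\tilde A^*\tilde\eta$ whose level is measured before passing to the normal equation with $A=\tilde A^*\tilde A$. Third, we optimize over all Lipschitz residual functions and report no numerical experiments. For a parameterized network, Lemma~\ref{lem:basic} remains a valid error bound, and approximation and optimization errors enter Theorem~\ref{thm:two} through the factor $c$.

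It would be interesting to find the best constant in Theorem~\ref{thm:two} and the number of blocks needed to approach the Bayes risk for a fixed noise distribution. On the practical side, the class $\Phi_s$ seems worth testing. Its training involves no inversion, and its only nonlinear block is inverted by a fixed point iteration with contraction factor $1/2$ at every noise level.

\appendix
\section{Proof of Lemma~\ref{lem:benchmark}}\label{app}

\begin{proof}
The upper bound follows from $R(\psi,\delta)\le\rho(\psi)+\delta\Lip(\psi)$, as in \cite[Theorem 4.2]{dro}. For the lower bound, we discretize the prior and build a noise distribution from the Lagrange multipliers of the Lipschitz constraints.

\textit{Discretization.} Let $0<\varepsilon<\delta$ and $\delta_0=\delta-\varepsilon$. By density of simple functions, there are a Borel function $I=I(x)$ with values in $\{1,\dots,m\}$ and vectors $x_i,z_i\in X$ such that
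\begin{equation}
p_i:=\Pr(I=i)>0,\qquad\|x-x_I\|_2\le\varepsilon,\qquad\|Ax-z_I\|_2\le\varepsilon.
\end{equation}
Starting from a slightly finer approximation and perturbing it, we can make the $z_i$ pairwise distinct. Let $v$ be the value of the finite-dimensional convex program
\begin{equation}\label{eq:program}
\inf\ \sum_ip_i\|u_i-x_i\|^2+\delta_0^2\tau\qquad\text{s.t.}\quad\|u_i-u_j\|^2\le\tau\|z_i-z_j\|^2\quad(i<j),
\end{equation}
where $\tau\ge0$ and $u_i\in\mathrm{span}\{x_1,\dots,x_m\}$.

Consider a feasible point with objective value $F$. Kirszbraun's theorem gives a map $\psi$ with $\psi(z_i)=u_i$ and $\Lip(\psi)\le\sqrt\tau\le\sqrt F/\delta_0$. It satisfies $\rho(\psi)\le\|u_I-x_I\|_2+\varepsilon(1+\sqrt\tau)$. The triangle inequality in $\R^2$ gives $\kappa(\delta)\le\sqrt F+\varepsilon(1+2\sqrt\tau)$. Therefore
\begin{equation}\label{eq:kappav}
\kappa(\delta)\le(1+2\varepsilon/\delta_0)\sqrt v+\varepsilon.
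\end{equation}

\textit{Duality.} The point $u_i=0$, $\tau=1$ is strictly feasible. By Slater's theorem, strong duality holds for \eqref{eq:program} with some multipliers $w_{ij}=w_{ji}\ge0$. For tuples $\mathbf u=(u_i)$ and $\mathbf u'=(u_i')$ in $X^m$, define
\begin{equation}
\langle\mathbf u,\mathbf u'\rangle_p=\sum_ip_i\langle u_i,u_i'\rangle,\qquad(\Lambda\mathbf u)_i=\frac1{p_i}\sum_{j\ne i}w_{ij}(u_i-u_j).
\end{equation}
The operator $\Lambda$ is self-adjoint for this inner product, and $\langle\mathbf u,\Lambda\mathbf u\rangle_p=\sum_{i<j}w_{ij}\|u_i-u_j\|^2\ge0$. Strong duality reads
\begin{equation}
v=\inf_{\mathbf u,\ \tau\ge0}\Big(\|\mathbf u-\mathbf x\|_p^2+\langle\mathbf u,\Lambda\mathbf u\rangle_p+\tau\big(\delta_0^2-\langle\mathbf z,\Lambda\mathbf z\rangle_p\big)\Big).
\end{equation}
Since $v$ is finite, the coefficient of $\tau$ is nonnegative. The minimum in $\mathbf u$ is attained at $(\Id+\Lambda)^{-1}\mathbf x$. Hence
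\begin{equation}\label{eq:dual}
\langle\mathbf z,\Lambda\mathbf z\rangle_p\le\delta_0^2,\qquad v=\big\langle\mathbf x,\big(\Id-(\Id+\Lambda)^{-1}\big)\mathbf x\big\rangle_p.
\end{equation}

\textit{Construction of the noise.} The matrices $P_t=e^{-t\Lambda}$ are the transition matrices of a Markov chain on $\{1,\dots,m\}$ that is reversible with respect to $(p_i)$. Let $\vartheta$ be exponentially distributed with mean $1/2$ and independent of $x$. Given $(x,\vartheta)$, draw $I'$ from $P_\vartheta(I,\cdot)$. From $1-e^{-y}\le y$ and \eqref{eq:dual} we get
\begin{equation}
\|z_{I'}-z_I\|_2^2=2\,\E\langle\mathbf z,(\Id-P_\vartheta)\mathbf z\rangle_p\le2\,\E(\vartheta)\,\langle\mathbf z,\Lambda\mathbf z\rangle_p\le\delta_0^2.
\end{equation}
Thus $\eta=z_{I'}-Ax$ satisfies $\|\eta\|_2\le\delta$.

By reversibility, $\E(x_I\,|\,I',\vartheta)=(P_\vartheta\mathbf x)_{I'}$. The conditional expectation minimizes the mean squared error, so every map $\psi$ satisfies
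\begin{equation}
\|\psi(z_{I'})-x_I\|_2^2\ge\|\mathbf x\|_p^2-\E\|P_\vartheta\mathbf x\|_p^2=\langle\mathbf x,(\Id-\E P_{2\vartheta})\mathbf x\rangle_p=v.
\end{equation}
The last step uses $\E P_{2\vartheta}=\int_0^\infty e^{-t}e^{-t\Lambda}\,\mathrm dt=(\Id+\Lambda)^{-1}$ and \eqref{eq:dual}. It follows that $R_*(\delta)\ge\sqrt v-\varepsilon$. Inserting this into \eqref{eq:kappav} and letting $\varepsilon\to0$ gives $\kappa(\delta)\le R_*(\delta)$.
\end{proof}

\end{document}
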